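# Multiclass Online Learnability under Bandit Feedback without Repeated Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman et al. (2024) proved that a class is online learnable under bandit feedback exactly when its Bandit Littlestone dimension is finite. They also showed that a mistake bound $B$ yields regret $O(B\sqrt{T\log T})$ for any number of labels. Their argument uses an adversary who shows one instance many times. We determine how far these results extend to streams of distinct instances. The characterization extends, and sequential uniform convergence remains necessary, but the regret bound fails. We construct a class of Littlestone dimension one that is learnable on such streams with three mistakes, yet has minimax regret $\Theta(T^{2/3})$. In general, a mistake bound $B$ guarantees regret $T^{1-\Theta(1/B)}$ and no better. If the number of labels, suitably counted, is $c\ge3$, the worst-case rate is exactly $\Theta(T^{1-1/c})$. Every exponent in $(1/2,1)$ is attained by some class.

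## 1 Introduction

Online multiclass classification is a game of $T$ rounds between a learner and an adversary. In round $t$, the learner sees an instance $x_t\in\mathcal X$ and guesses its label $y_t\in\mathcal Y$. Its regret is its expected number of mistakes minus that of the best hypothesis in a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. With *full information*, the learner is shown $y_t$ after guessing. With *bandit feedback*, it is told only whether the guess was right. Throughout, $\mathcal Y$ may be infinite.

Daniely et al. (2011) introduced the Bandit Littlestone dimension (BLdim) $\mathrm{BL}(\mathcal H)$, which equals the optimal deterministic mistake bound on realizable streams. Daniely and Helbertal (2013) obtained agnostic regret $\tilde O(\sqrt{\mathrm L(\mathcal H)|\mathcal Y|T})$, where $\mathrm L$ is the Littlestone dimension. Raman et al. (2024) removed the dependence on $|\mathcal Y|$. Writing $C_{\mathcal H}=\sup_x|\{h(x):h\in\mathcal H\}|$, they proved three theorems:

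- Bandit learnability is equivalent to $\mathrm{BL}(\mathcal H)<\infty$, and also to the finiteness of both $C_{\mathcal H}$ and $\mathrm L(\mathcal H)$.
- The optimal regret is at most $8\sqrt{\mathrm L(\mathcal H)\mathrm{BL}(\mathcal H)T\log T}$.
- Sequential uniform convergence (SUC) is necessary for bandit learnability, but not sufficient.

Since then, Filmus et al. (2024) have shown that randomization can reduce the mistake bound to about $\sqrt{\mathrm{BL}(\mathcal H)}$. Erez et al. (2024) found the worst-case regret for finite classes to be $\tilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{|\mathcal Y|T\log|\mathcal H|}\})$. With full information, the optimal regret is now known to be $\Theta(\sqrt{\mathrm L(\mathcal H)T})$ for every label space (Hanneke et al., 2023; Ashkezari and Ben-David, 2026). Under either kind of feedback, then, a fixed class with a finite mistake bound has regret $\tilde O(\sqrt T)$.

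All three theorems of Raman et al. rest on the inequality $C_{\mathcal H}\le\mathrm{BL}(\mathcal H)+1$, which is proved by presenting one instance over and over. A class is therefore unlearnable as soon as one instance has infinitely many possible labels. Yet such an instance costs at most one mistake if it appears once, as it would if each round brought a new user or a new document.

Call a stream *fresh* if its instances are distinct. With full information, restricting to fresh streams changes neither the mistake bound nor learnability. We ask whether the three theorems hold on fresh streams when the mistake bound, too, is measured only on fresh streams. This would strengthen them, since any stream can be made fresh by adding a time stamp that the hypotheses ignore.

We show that the two qualitative theorems can be strengthened in this way and that the regret bound cannot. Let $\mathrm{BL}^\circ(\mathcal H)$ be the optimal deterministic mistake bound on realizable fresh streams. Let $C^\circ_{\mathcal H}$ be the least $c$ for which there is a uniform bound on the number of instances at which $c+1$ hypotheses can pairwise disagree. Formal definitions are in Section 2.

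**Theorem 1.** *For every class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, these three conditions are equivalent:*

1. *$\mathcal H$ is bandit learnable on fresh streams.*
2. *$\mathrm{BL}^\circ(\mathcal H)<\infty$.*
3. *$C^\circ_{\mathcal H}<\infty$ and $\mathrm L(\mathcal H)<\infty$.*

*They imply SUC, and SUC does not imply them.*

We prove $(2)\Leftrightarrow(3)\Rightarrow(1)$ in Section 3 and $(1)\Rightarrow(3)$ in Section 4.

Our main results concern rates. Let $R_r(T,\mathcal H)$ be the minimax regret over streams in which no instance appears more than $r$ times. Each class below is fixed while $T\to\infty$. Implied constants may depend on the class, but not on $T$ or $r$.

**Theorem 2.** *Let $B\ge3$ be an integer and $j=\lfloor B/2\rfloor$.*

*(a) Every class with $\mathrm{BL}^\circ(\mathcal H)\le B$ has $R_1(T,\mathcal H)=O(T^{1-1/(j+2)}\log T)$.*

*(b) Some class with $\mathrm L(\mathcal H)=1$ and $\mathrm{BL}^\circ(\mathcal H)\le B$ has $R_1(T,\mathcal H)=\Omega(T^{1-2/(j+1)})$.*

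*(c) Some class with $\mathrm L(\mathcal H)=1$ and $\mathrm{BL}^\circ(\mathcal H)\le 3$ has $R_1(T,\mathcal H)=\Theta(T^{2/3})$.*

Thus no bound of the form $f(\mathrm{BL}^\circ(\mathcal H))\,T^{\beta}$ holds, for any function $f$ and any $\beta<1$. For $B=3$, the exponents in (a) and (c) agree. In terms of $C^\circ_{\mathcal H}$, we find the worst-case rate up to a constant factor.

**Theorem 3.** *Let $c\ge3$ be an integer.*

*(a) Every class with $\mathrm L(\mathcal H)<\infty$ and $C^\circ_{\mathcal H}\le c$ has $R_r(T,\mathcal H)=O(r^{1/c}T^{1-1/c})$ for $1\le r\le T$.*

*(b) Some class with $\mathrm L(\mathcal H)=1$ and $C^\circ_{\mathcal H}\le c$ has $R_r(T,\mathcal H)=\Omega(r^{1/c}T^{1-1/c})$ for $1\le r\le T^{1/(c+1)}$.*

The number of labels, which multiplies $\sqrt T$ in earlier bounds, now determines the exponent. Part (a) also shows that the classes of Theorem 1 stay learnable whenever $r=o(T)$. Finally, the gap between the rates $\tilde\Theta(\sqrt T)$ and $\Theta(T)$ disappears.

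**Theorem 4.** *For every real $\alpha\in(1/2,1)$, some class with $\mathrm L(\mathcal H)=1$ and $\mathrm{BL}^\circ(\mathcal H)<\infty$ has $R_1(T,\mathcal H)=\Theta(T^\alpha)$.*

The lower bounds are proved in Section 5. The closest earlier result is the lower bound of Erez et al. (2024), from which we take the idea of a default label that is correct with constant probability everywhere. In their examples, regret above $\sqrt T$ requires a growing number of labels at a repeated instance, so the mistake bound grows too. We keep it constant by using dense incidence structures that contain no large complete bipartite subgraph.

## 2 Preliminaries

Classes are nonempty, and $[n]=\{1,\dots,n\}$. For $V\subseteq\mathcal H$, write $V_{x\to y}=\{h\in V:h(x)=y\}$ and $V_{x\not\to y}=V\setminus V_{x\to y}$.

### 2.1 Online Learning

As in Raman et al. (2024), the adversary fixes the stream before the game. The *multiplicity* of a stream is the largest number of times that one instance appears in it. Define

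$$
R_r(T,\mathcal H)=\inf_{\text{learners}}\ \sup_{\text{streams}}\Big(\mathbb E\sum_t\mathbb 1\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_t\mathbb 1\{h(x_t)\ne y_t\}\Big).
$$

Here the learners are randomized and receive bandit feedback, and the streams have length at most $T$ and multiplicity at most $r$. The class is *bandit learnable on fresh streams* if $R_1(T,\mathcal H)=o(T)$. A stream is *realizable* if some $h\in\mathcal H$ labels all of it correctly.

A *Littlestone tree* is a complete binary tree with an instance at each internal node and two different labels on the edges leaving that node. It is *shattered* if every root-to-leaf path is realizable. The dimension $\mathrm L(\mathcal H)$ is the supremum of the depths of shattered trees, and $\mathrm L(\emptyset)=-1$. It equals the optimal deterministic mistake bound with full information (Littlestone, 1988; Daniely et al., 2011). A shattered Littlestone tree never repeats an instance along a path, since one edge below the second occurrence would be unrealizable.

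For nonempty $V$ with $\mathrm L(V)<\infty$, let $\sigma_V(x)$ be a label $y$ that maximizes $\mathrm L(V_{x\to y})$. This is the prediction of the Standard Optimal Algorithm. Two different labels cannot both preserve the dimension, so

$$
y\ne\sigma_V(x)\quad\Longrightarrow\quad \mathrm L(V_{x\to y})<\mathrm L(V).\tag{1}
$$

The *Sequential Graph dimension* $\mathrm{SG}(\mathcal H)$ is the Littlestone dimension of the class of functions $(x,y)\mapsto\mathbb 1\{h(x)\ne y\}$, $h\in\mathcal H$. SUC holds if and only if $\mathrm{SG}(\mathcal H)<\infty$ (Hanneke et al., 2023). We use nothing else about SUC.

### 2.2 Dimensions for Fresh Streams

**Definition 5 (Essential number of labels).** Hypotheses $h_0,\dots,h_c$ *split* an instance $x$ if $h_0(x),\dots,h_c(x)$ are distinct. Let $m_c(\mathcal H)$ be the supremum, over $h_0,\dots,h_c\in\mathcal H$, of the number of instances that they split. Set $C^\circ_{\mathcal H}=\inf\{c\ge1:m_c(\mathcal H)<\infty\}$.

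The numbers $m_c(\mathcal H)$ are non-increasing in $c$. For comparison, $C_{\mathcal H}=\inf\{c\ge1:m_c(\mathcal H)=0\}$.

**Definition 6 (Fresh BLdim).** Consider a complete tree with an instance at each internal node and one outgoing edge for every label. It is *shattered* if, for every root-to-leaf path $(x_1,y_1),\dots,(x_n,y_n)$, some $h\in\mathcal H$ has $h(x_i)\ne y_i$ for all $i$. Let $\mathrm{BL}^\circ(\mathcal H)$ be the supremum of the depths of shattered trees in which no path repeats an instance.

Allowing repetitions gives $\mathrm{BL}(\mathcal H)$. The argument of Daniely et al. (2011) shows that $\mathrm{BL}^\circ(\mathcal H)$ is the optimal deterministic mistake bound on realizable fresh streams. We recall it because we will need the algorithm.

For the lower bound, the adversary walks down a shattered tree along the learner's predictions and declares each one wrong.

For the upper bound, let $b(V,U)$ be the fresh BLdim of $V$ restricted to $U\subseteq\mathcal X$, with $b(\emptyset,U)=-1$. If $0\le b(V,U)<\infty$ and $x\in U$, then some label $y$ satisfies

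$$
b(V_{x\not\to y},U\setminus\{x\})<b(V,U).\tag{2}
$$

Otherwise, joining the corresponding trees below a root labeled $x$ would give a deeper shattered tree. The *Bandit Standard Optimal Algorithm* (BSOA) starts in the state $(V,U)=(\mathcal H,\mathcal X)$ and predicts such a $y$. After a mistake it moves to $(V_{x\not\to y},U\setminus\{x\})$, and otherwise it keeps its state. The target stays in $V$, so there are at most $\mathrm{BL}^\circ(\mathcal H)$ mistakes.

## 3 Finite Fresh BLdim is Sufficient for Learnability

We begin with the replacement for the inequality $C_{\mathcal H}\le\mathrm{BL}(\mathcal H)+1$. It proves $(2)\Rightarrow(3)$ in Theorem 1.

**Lemma 7.** *If $\mathrm{BL}^\circ(\mathcal H)\le B$, then $\mathrm L(\mathcal H)\le B$ and $m_{B+1}(\mathcal H)\le B$.*

*Proof.* A shattered Littlestone tree of depth $n$ forces any deterministic learner to make $n$ mistakes on a realizable fresh stream. Hence $\mathrm L(\mathcal H)\le B$.

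Suppose that $B+2$ hypotheses split distinct instances $x_1,\dots,x_{B+1}$. In the tree of Definition 6, put $x_i$ at every node of level $i$. Each edge of a path excludes at most one of these hypotheses, so one survives the whole path. The tree is shattered and has depth $B+1$, a contradiction. ∎

For Lemmas 8–12, fix integers $d,c\ge1$ and $m\ge0$ with

$$\mathrm L(\mathcal H)\le d,\qquad m_c(\mathcal H)\le m.$$

With finitely many labels, a learner can branch over the true label after each mistake (Auer and Long, 1999). Here one mistake may leave infinitely many possibilities. However, $m+1$ mistakes leave only a bounded number of branches.

**Lemma 8.** *Let $V\subseteq\mathcal H$ be nonempty, and let $Z$ be a set of $m+1$ instances. Then*

$$W=\{h\in V:h(x)\ne\sigma_V(x)\text{ for all }x\in Z\}$$

*is covered by at most $c(m+1)$ nonempty subclasses of $V$, each of Littlestone dimension less than $\mathrm L(V)$.*

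*Proof.* Let $F\subseteq W$ be maximal among families whose members pairwise disagree at every $x\in Z$. Since $|Z|>m_c(\mathcal H)$, we have $|F|\le c$. By maximality, every $h\in W$ agrees with some $f\in F$ at some $x\in Z$. So the classes $V_{x\to f(x)}$, for $f\in F$ and $x\in Z$, cover $W$. Each has smaller dimension by (1). ∎

*Proof of $(3)\Rightarrow(2)$ in Theorem 1.* The learner keeps a stack of subclasses, initially containing only $\mathcal H$. It predicts with $\sigma_V$ for the top class $V$ until it has made $m+1$ mistakes with $V$. On a fresh stream these occur at distinct instances, so it can replace $V$ by the cover from Lemma 8. The union of the stack always contains the target. At most $\sum_{i=0}^d(c(m+1))^i$ classes ever enter the stack, and each accounts for at most $m+1$ mistakes. ∎

We turn to the agnostic setting. Since $C_{\mathcal H}$ may be infinite, the labels cannot be renamed into a fixed finite set, as Raman et al. (2024) do. Instead, we compute short lists of labels that contain the value of each hypothesis in most rounds. Passing through lists is a familiar step in the batch setting (Brukhim et al., 2022; Hanneke et al., 2026). Our lists are built from the instances alone.

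Consider instance sequences of length at most $T$ and multiplicity at most $r$, and put

$$
N=\big((T+1)^{m+1}c(m+1)\big)^d,\qquad \rho=\big(r(m+1)\big)^{1/c}\,T^{1-1/c}.
$$

An *expert* is a deterministic rule that sees $x_1,\dots,x_t$ and then outputs a label or abstains. A *list rule* sees $x_1,\dots,x_t$ and outputs a finite nonempty set $\Lambda_t\subseteq\mathcal Y$, possibly using its own coins. The next two lemmas adapt the expert method of Ben-David et al. (2009) and Daniely and Helbertal (2013). They are proved in Appendix A.

**Lemma 9.** *There is a set $\mathcal E$ of at most $N$ experts with the following properties on every sequence.*

*(i) For each $e\in\mathcal E$, some $h_e\in\mathcal H$ agrees with all the labels that $e$ outputs.*

*(ii) For each $h\in\mathcal H$, some expert outputs $h(x_t)$ in all but at most $rd(m+1)$ rounds.*

**Lemma 10.** *Suppose that a list rule satisfies $\mathbb E\sum_t|\Lambda_t|\le M$ and $\mathbb E\,|\{t:h(x_t)\notin\Lambda_t\}|\le D$ for every sequence and every $h\in\mathcal H$. Then*

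$$R_r(T,\mathcal H)\le D+rd(m+1)+\sqrt{2M\ln N}.$$

To construct the lists, fix any $h_0\in\mathcal H$. Call an expert *active* in round $t$ if it outputs a label other than $h_0(x_t)$. The following inequality comes from the double counting of Kővári, Sós and Turán (1954).

**Lemma 11.** *Let $G\subseteq\mathcal E$ and $\theta>0$. For each $t$, let $G_t\subseteq G$ consist of experts active in round $t$, with no label output by more than $\theta$ of them. Then*

$$\sum_t|G_t|\le c\theta T+\rho|G|.$$

*Proof.* Let $g_t=\max\{|G_t|-c\theta,0\}$. Choosing experts one at a time, we find at least $g_t^c$ ordered tuples $(e_1,\dots,e_c)$ in $G_t$ with distinct outputs. For each such tuple, the hypotheses $h_0,h_{e_1},\dots,h_{e_c}$ split $x_t$. A fixed tuple is therefore counted in at most $rm$ rounds, and $\sum_tg_t^c\le rm|G|^c$. Hölder's inequality gives $\sum_tg_t\le\rho|G|$. ∎

The list rule gives more influence to experts that it has often left out. We apply Lemma 11 twice: to show that such experts are few, and to show that the lists are short.

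**Lemma 12.** *Let $K\ge2$ and $J=\lfloor\log_KN\rfloor+1$. There is a deterministic list rule such that, for every sequence and every $h\in\mathcal H$,*

$$
\sum_t|\Lambda_t|\le2cJKT,\qquad |\{t:h(x_t)\notin\Lambda_t\}|\le3J\rho+rd(m+1).
$$

*Proof.* Set

$$
\tau=\lceil2\rho\rceil,\qquad n_i=NK^{-i},\qquad\theta_i=\frac{\rho\,n_{i+1}}{cT}.
$$

An expert is *missed* in round $t$ if it outputs a label outside $\Lambda_t$. Its *level* in round $t$ is $\lfloor k/\tau\rfloor$, where $k$ is the number of earlier rounds in which it was missed. The list $\Lambda_t$ consists of $h_0(x_t)$ and, for each $0\le i<J$, every label output by more than $\theta_i$ active experts of level $i$.

Let $P_i$ be the set of experts missed at least $i\tau$ times in the whole run. We claim that $|P_i|\le n_i$ for $0\le i\le J$. This is clear for $i=0$.

For $0\le i<J$, take $G=P_{i+1}$, and let $G_t$ consist of its members that have level $i$ in round $t$ and are missed in that round. These experts are active, and at most $\theta_i$ of them share a label. Each member of $G$ lies in exactly $\tau$ of the sets $G_t$. By Lemma 11,

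$$2\rho|P_{i+1}|\le c\theta_iT+\rho|P_{i+1}|,$$

so $|P_{i+1}|\le n_{i+1}$, as claimed. Since $n_J<1$, every expert is missed fewer than $J\tau\le3J\rho$ times. Together with Lemma 9(ii), this proves the second bound.

For the first bound, fix $i$, and let $k_t$ be the number of labels that level $i$ contributes in round $t$. Form $G_t\subseteq P_i$ by taking $\lceil\theta_i\rceil$ experts of level $i$ for each of these labels. Lemma 11 gives

$$\lceil\theta_i\rceil\sum_tk_t\le c\lceil\theta_i\rceil T+\rho n_i.$$

Hence $\sum_tk_t\le c(1+K)T$. Summing over the levels, $\sum_t|\Lambda_t|\le T+Jc(1+K)T\le2cJKT$. ∎

*Proof of Theorem 3(a).* Assume $T\ge64$ and take $K=T^{1/6}$. Since $N$ is polynomial in $T$, we have $J=O(1)$. Lemmas 10 and 12 give

$$R_r(T,\mathcal H)=O\big(\rho+r+T^{7/12}\sqrt{\log T}\big).$$

This is $O(\rho)$, because $\rho\ge r$ and $\rho\ge T^{2/3}$. ∎

Taking $c=\max\{3,C^\circ_{\mathcal H}\}$ proves $(3)\Rightarrow(1)$ in Theorem 1. The learner need not know $r$. It can restart with a doubled guess whenever the observed multiplicity exceeds the current guess, and the resulting bounds form a geometric series.

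Lemma 7 and Theorem 3(a) already give regret $O(T^{1-1/(B+1)})$ when $\mathrm{BL}^\circ(\mathcal H)\le B$. To improve the exponent, we enumerate half of the mistakes of BSOA before applying Lemma 12. Sampling the update rounds keeps the enumeration small, as in the fractional covers of Alon et al. (2021).

*Proof of Theorem 2(a).* Let $s=j+2$, so that $B-j\le s-1$. Mark each round independently with probability $p=T^{1/s-1}$. For every set $I$ of at most $j$ marked rounds, simulate a copy of BSOA that is told it erred exactly in the rounds of $I$. Discard the copy if its class $V$ becomes empty. The copy contributes to $\Lambda_t$ in every round $t$ that comes after all of $I$, as follows.

- If $|I|<j$, it contributes its prediction.
- If $|I|=j$, then its state satisfies $b(V,U)\le s-1$ by (2), and all later instances lie in $U$. By Lemma 7, we may apply Lemma 12 to $V$ restricted to $U$, with $c=s$, $d=m=s-1$, $r=1$ and $K=2$. The copy contributes the resulting lists.

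The expected number of copies is at most $\sum_{i=0}^j(pT)^i=O(T^{j/s})$, and each contributes $O(T\log T)$ labels in total. So we may take $M=O(T^{2-2/s}\log T)$.

Now fix $h\in\mathcal H$ and follow one chain of copies. Start with $I=\emptyset$. While $|I|<j$, add to $I$ the next marked round in which the current copy disagrees with $h$. This keeps $h$ in $V$. Each of these at most $j$ stages contains at most $1/p$ disagreements in expectation. Once $|I|=j$, the lists omit $h(x_t)$ in $O(T^{1-1/s}\log T)$ further rounds. So we may take $D=O(T^{1-1/s}\log T)$.

Finally, apply Lemma 10 to $\mathcal H$ with $d=m=B$ and $c=B+1$. ∎

We close the section with uniform convergence.

**Corollary 13.** *If $\mathrm{BL}^\circ(\mathcal H)\le B$, then $\mathrm{SG}(\mathcal H)\le2B$.*

*Proof.* We describe a full-information learner that receives pairs $(x,y)$ and guesses whether the target satisfies $h(x)=y$. It keeps a BSOA state $(V,U)$.

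If $x\in U$, it guesses "yes" exactly when BSOA predicts $y$ at $x$. A wrong guess proves that BSOA's prediction differs from $h(x)$, and the state is updated accordingly. This happens at most $B$ times.

If $x\notin U$, it guesses "yes" exactly when it has already been told that $h(x)=y$. This causes at most one mistake for each of the at most $B$ instances that ever leave $U$. ∎

## 4 Finite Fresh BLdim is Necessary for Learnability

The next lemma proves $(1)\Rightarrow(3)$ in Theorem 1. It uses only realizable streams.

**Lemma 14.** *If $\mathrm L(\mathcal H)=\infty$ or $C^\circ_{\mathcal H}=\infty$, then $R_1(T,\mathcal H)\ge T/2$ for all $T$.*

*Proof.* In the first case, take a uniformly random path in a shattered Littlestone tree of depth $T$. The stream is fresh and realizable, and each prediction is wrong with probability at least $1/2$.

In the second case, some $2T$ hypotheses split $T$ distinct instances. Label these instances by one of the hypotheses, chosen uniformly. Fix the learner's coins, and consider the predictions it makes if it is always told that it erred. Each prediction matches at most one of the $2T$ hypotheses. With probability at least $1/2$ none matches the target, and then the learner errs in every round. ∎

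By Corollary 13, learnability on fresh streams implies SUC. To see that the converse fails, take all constant functions from $\mathbb N$ to $\mathbb N$. Guessing "no" until the first mistake shows that $\mathrm{SG}(\mathcal H)\le1$, while $C^\circ_{\mathcal H}=\infty$. This completes the proof of Theorem 1.

## 5 Finite Fresh BLdim is Not Sufficient for $\sqrt T$ Regret

All our examples have the same form. Let $(S_a)_{a\in A}$ be a countably infinite family of nonempty subsets of $\mathcal X$. Treat the indices as labels, add a separate label $0$, and let $\mathcal H$ consist of the hypotheses

$$
h_a(x)=\begin{cases}a&\text{if }x\in S_a,\\0&\text{otherwise.}\end{cases}
$$

Then $\mathrm L(\mathcal H)=1$, since with full information the first nonzero label identifies the target.

For $u\ge1$ and $v\ge2$, call the family *$(u,v)$-free* if no $v$ sets with distinct indices have $u$ instances in common. Each of our families is a disjoint union of finite *blocks*, where every block has its own instances and indices. The union is $(u,v)$-free if every block is.

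**Lemma 15.** *If the family is $(u,v)$-free, then $\mathrm{BL}^\circ(\mathcal H)\le u+v-2$ and $C^\circ_{\mathcal H}\le v$.*

*Proof.* Predict $0$ until $u$ mistakes have occurred. They reveal $u$ distinct elements of the target set, which leaves at most $v-1$ candidates. Then follow any remaining candidate, discarding it if it errs. This costs at most $v-2$ more mistakes.

If $v+1$ hypotheses split $x$, then at least $v$ of their sets contain $x$. Hence $m_v(\mathcal H)\le(v+1)(u-1)$. ∎

This learner locates the target set from the mistakes it makes with the label $0$. Noise can make the feedback on $0$ independent of the target. The learner must then try the labels $a$ one at a time, paying for each attempt.

**Lemma 16.** *Consider an instance sequence of length at most $T$ and multiplicity at most $r$. If $n$ indices $a$ each satisfy $|\{t:x_t\in S_a\}|\ge n$, then*

$$R_r(T,\mathcal H)\ge\frac{n-1}{12}.$$

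*Proof.* Assume $n\ge2$. Fix $Q>3$ nonzero labels other than these $n$ indices. Draw independently:

- a target $a$, uniform among the $n$ indices;
- bits $\xi_t$ with $\Pr[\xi_t=1]=1/3$;
- labels $z_t$, uniform among the $Q$ additional labels.

Set

$$
y_t=\begin{cases}0&\text{if }\xi_t=1,\\ a&\text{if }\xi_t=0\text{ and }x_t\in S_a,\\ z_t&\text{if }\xi_t=0\text{ and }x_t\notin S_a.\end{cases}
$$

The stream is drawn before the game, so it suffices to bound the average regret of a deterministic learner. Given $a$ and the earlier rounds, the probability that $y_t=h_a(x_t)$ exceeds that of any other label by at least $1/3-1/Q$. The average regret is therefore at least

$$
\Big(\frac13-\frac1Q\Big)\,\mathbb E\Delta,\qquad\text{where }\Delta=|\{t:\hat y_t\ne h_a(x_t)\}|.
$$

Let $k=\lfloor n/2\rfloor$. Consider a reference run in which the learner is told it is right exactly when it predicts $0$ and $\xi_t=1$. Stop this run after its $k$th nonzero prediction, or at the end of the sequence. The run depends only on the bits $\xi_t$. So, with probability at least $1/2-k/Q$, none of its nonzero predictions equals $a$ or the label $z_t$ of the same round.

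On this event, the true run coincides with the reference run until the latter stops. If it made $k$ nonzero predictions, each of them differs from $h_a(x_t)\in\{0,a\}$. If it made fewer, then the learner never predicts $a$, and so disagrees with $h_a$ in at least $n$ rounds. In both cases $\Delta\ge k$.

Thus $R_r(T,\mathcal H)\ge(1/3-1/Q)(1/2-k/Q)\,k$. Letting $Q\to\infty$ gives $R_r(T,\mathcal H)\ge k/6\ge(n-1)/12$. ∎

The bound holds even if the learner knows the instance sequence in advance. It remains to find $(u,v)$-free families with many large sets. The first uses the classical fact that an elliptic paraboloid contains no three collinear points.

**Example 1 (proof of Theorem 2(c)).** For each odd prime $q$, fix a non-square $\nu\in\mathbb F_q$. The block has instance set $\mathbb F_q^3$ and consists of the $q^2$ planes

$$
S_{(a,b)}=\{(x,y,z):z=ax+by+a^2-\nu b^2\},\qquad(a,b)\in\mathbb F_q^2.
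$$

Suppose that two distinct points lie on one of these planes. Their first two coordinates cannot both agree, so subtracting their equations confines $(a,b)$ to a line $\{(a_0,b_0)+\mu(a_1,b_1):\mu\in\mathbb F_q\}$. On this line, the equation of the first point is a quadratic in $\mu$ with leading coefficient $a_1^2-\nu b_1^2\ne0$. At most two planes therefore contain both points. The family is $(2,3)$-free, and Lemma 15 gives $\mathrm{BL}^\circ(\mathcal H)\le3$ and $C^\circ_{\mathcal H}\le3$.

For large $T$, Bertrand's postulate provides an odd prime $q\in[T^{1/3}/2,\,T^{1/3}]$. Present each point of its block once. Every plane has $q^2$ points, so Lemma 16 gives

$$R_1(T,\mathcal H)\ge\frac{q^2-1}{12}=\Omega(T^{2/3}).$$

Theorem 3(a) gives the matching upper bound. ∎

For larger $c$, we use norm graphs.

**Theorem 17 (Kollár, Rónyai and Szabó, 1996).** *Let $q$ be a prime power, let $c\ge2$, and let $\mathrm{Nm}(x)=x^{(q^c-1)/(q-1)}$ on $\mathbb F_{q^c}$. For distinct $a_1,\dots,a_c\in\mathbb F_{q^c}$, at most $c!$ elements $x\in\mathbb F_{q^c}$ satisfy $\mathrm{Nm}(x+a_i)=1$ for all $i$.*

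*Proof of Theorem 3(b).* For each prime $q$, take the block with instance set $\mathbb F_{q^c}$ and the $q^c$ sets $S_a=\{x:\mathrm{Nm}(x+a)=1\}$. Each set has $(q^c-1)/(q-1)\ge q^{c-1}$ elements. The family is $(c!+1,c)$-free by Theorem 17, so $C^\circ_{\mathcal H}\le c$.

For large $T$, choose a prime $q$ between $\frac12(T/r)^{1/c}$ and $(T/r)^{1/c}$, and present each instance of its block $r$ times. The assumption $r\le T^{1/(c+1)}$ implies $q\ge r/2$. Lemma 16 applies with

$$n=\min\{q^c,rq^{c-1}\}\ge\tfrac12rq^{c-1}\ge2^{-c}\,r^{1/c}T^{1-1/c}.\qquad\blacksquare$$

The remaining examples are random. For $\alpha\in(0,1)$, an *$\alpha$-block of size $n$* has $n$ instances and $n$ sets. Each set contains each instance independently with probability $p=n^{\alpha-1}$. Call the block *dense* if all its sets have at least $n^\alpha/2$ elements. By the Chernoff bound, this fails with probability at most $n\exp(-n^\alpha/8)=o(1)$.

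Suppose that a family contains a dense block of every sufficiently large size. Applying Lemma 16 to the block of size $T$ gives

$$R_1(T,\mathcal H)=\Omega(T^\alpha).\tag{3}$$

*Proof of Theorem 2(b).* The case $B=3$ follows from Example 1. Otherwise, let $v=j+1\ge3$ and $\alpha=1-2/v$. We use the standard first-moment argument (see Erdős and Spencer, 1974). An $\alpha$-block fails to be $(v,v)$-free with probability at most

$$\binom nv^2p^{v^2}\le\frac1{(v!)^2}.$$

So there is a dense $(v,v)$-free block of every sufficiently large size. Their union has $\mathrm{BL}^\circ(\mathcal H)\le2v-2\le B$ by Lemma 15, and it satisfies (3). ∎

Theorem 4 needs more care, because no part of a large block may be too hard at a shorter horizon.

*Proof of Theorem 4.* Let $\lambda=4/(1-\alpha)$, and note that $\lambda>\mathrm e^2$. An *incidence* is a pair $(x,a)$ with $x\in S_a$. We claim that an $\alpha$-block of size $n$ has the following property with probability at least $5/6$:

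> $(\ast)$ For all $1\le k\le\ell\le n$, any $k$ sets and any $\ell$ instances have fewer than $\lambda\max\{k\ell^\alpha,\ell\}$ incidences.

Fix the sets and the instances, and let $w=\lambda\max\{k\ell^\alpha,\ell\}$. The number of incidences is binomial with mean $k\ell p\le w$. It is at least $w$ with probability at most

$$
\Big(\frac{\mathrm e\,k\ell p}{w}\Big)^w\le\Big(\frac{\ell}{\mathrm en}\Big)^{(1-\alpha)w}\le\Big(\frac{\ell}{\mathrm en}\Big)^{4\ell}.
$$

For a given $\ell$, there are at most $(\mathrm en/\ell)^{2\ell}$ ways to choose $\ell$ instances and at most $\ell$ sets. So $(\ast)$ fails with probability at most $\sum_{\ell\ge1}\mathrm e^{-2\ell}<1/6$, which proves the claim.

Take the union of dense blocks satisfying $(\ast)$, one of each sufficiently large size. The lower bound is (3). If $v^{1-\alpha}\ge\lambda$, then $(\ast)$ with $k=\ell=v$ shows that the family is $(v,v)$-free. Hence $\mathrm{BL}^\circ(\mathcal H)$ and $C^\circ_{\mathcal H}$ are finite, and Lemma 10 applies.

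For the upper bound, consider a fresh sequence of length at most $T$. Call $a$ *heavy* in round $t$ if $S_a$ contains at least $\lambda T^\alpha$ of the instances $x_1,\dots,x_t$. Use the lists

$$\Lambda_t=\{0\}\cup\{a:a\text{ is heavy in round }t\text{ and }x_t\in S_a\}.$$

They omit the value of each hypothesis in fewer than $\lambda T^\alpha$ rounds.

To bound their total size, consider a block that supplies $\ell$ instances of the sequence and ends with $k\ge1$ heavy sets. If $k\ge\ell$, then $\ell$ of these sets have at least $\lambda\ell^{1+\alpha}$ incidences with those instances, contradicting $(\ast)$. So $k<\ell$. The heavy sets have at least $\lambda k\ell^\alpha$ incidences with those instances, and $(\ast)$ then forces the number of these incidences to be less than $\lambda\ell$.

Summing over the blocks gives $\sum_t|\Lambda_t|\le(1+\lambda)T$. By Lemma 10,

$$R_1(T,\mathcal H)\le\lambda T^\alpha+O\big(\sqrt{T\log T}\big)=O(T^\alpha).\qquad\blacksquare$$

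No exponent in $(0,1/2)$ occurs. If $C^\circ_{\mathcal H}=1$, then following any fixed hypothesis has regret at most $m_1(\mathcal H)$. Otherwise, for every $T$, two hypotheses disagree on $T$ instances. Choosing each label at random from their two values then gives regret $\Omega(\sqrt T)$.

## 6 Discussion and Open Questions

Without repeated instances, realizable and agnostic bandit learnability still coincide, and they still imply SUC. What repetition provides is the rate. On unrestricted streams, a finite mistake bound limits the number of labels at each instance, and this yields regret $\tilde O(\sqrt T)$. On fresh streams, it limits only how often several hypotheses can pairwise disagree, and the worst-case regret follows the Kővári–Sós–Turán exponent.

Theorem 2 leaves a constant open. If $1-\delta_B$ is the worst regret exponent among classes with mistake bound $B$, then

$$\frac2{B+4}\le\delta_B\le\frac4{B+1},\qquad\delta_3=\frac13.$$

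For $B=2s-3$, Lemmas 15 and 16 would match the exponent of Theorem 2(a) given $(s-1,s)$-free families of $\Omega(q^{s-1})$ sets of size $\Omega(q^{s-1})$ on $q^s$ points. This is a case of the Zarankiewicz problem, and Example 1 supplies such families for $s=3$. Can $\delta_B$ be determined without constructing them?

Two further questions remain. Is Theorem 3(a) tight for $r>T^{1/(c+1)}$? And is there a combinatorial quantity that gives $R_1(T,\mathcal H)$ for each individual class, up to logarithmic factors?

## Appendix A. Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* For each pair $(V,Z)$, fix an ordered cover as in Lemma 8. An expert is specified by a set $I\subseteq[T]$ of size at most $d(m+1)$ and a sequence of $d$ indices in $[c(m+1)]$. There are at most $N$ such specifications.

The expert keeps a pair $(V,Z)$, initially $(\mathcal H,\emptyset)$. In round $t$ it acts as follows.

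1. If $t\in I$, it adds $x_t$ to $Z$.
2. If $x_t\in Z$, it abstains. It also abstains if outputting $\sigma_V(x_t)$ would make its outputs so far inconsistent with every hypothesis in $\mathcal H$. Otherwise, it outputs $\sigma_V(x_t)$.
3. If $|Z|=m+1$, it replaces $V$ by the member of the cover named by its next index, and empties $Z$. If there is no such index or member, it abstains from then on.

Step 2 ensures (i). For (ii), fix $h\in\mathcal H$ and build a specification along the sequence. Put $t$ in $I$ whenever $x_t\notin Z$ and $h(x_t)\ne\sigma_V(x_t)$. In Step 3, choose a member of the cover that contains $h$, which exists by Lemma 8.

Every replacement lowers $\mathrm L(V)$. If it reaches zero, then $V=\{h\}$ and no further round enters $I$. So at most $d$ indices are used, and $|I|\le d(m+1)$. Every label that this expert outputs agrees with $h$, and the consistency test never stops it. It therefore abstains only on the instances $x_t$ with $t\in I$, which occupy at most $rd(m+1)$ rounds. ∎

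*Proof of Lemma 10.* Fix the stream and the coins of the list rule. Modify the experts of Lemma 9 by replacing every abstention, and every output outside $\Lambda_t$, with a fixed member of $\Lambda_t$. Write $e_t$ for the modified output of expert $e$.

Run EXP4 without mixing (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). We repeat its short analysis because the number of available labels varies between rounds. Let $w_t$ be the distribution on experts with

$$w_t(e)\propto\exp\Big(-\eta\sum_{i<t}\hat\ell_i(e)\Big).$$

Draw $\hat y_t$ from $p_t(y)=\sum_{e:\,e_t=y}w_t(e)$, and set

$$\hat\ell_t(e)=\frac{\mathbb 1\{e_t=\hat y_t\}\,\mathbb 1\{\hat y_t\ne y_t\}}{p_t(\hat y_t)}.$$

These estimates are nonnegative, and $\mathbb E\,\hat\ell_t(e)=\mathbb 1\{e_t\ne y_t\}$. Since $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, the exponential-weights inequality gives, for every expert $e$,

$$
\sum_t\langle w_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(e)\le\frac{\ln N}\eta+\frac\eta2\sum_t\langle w_t,\hat\ell_t^{\,2}\rangle.
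$$

Here $\langle w_t,\hat\ell_t\rangle=\mathbb 1\{\hat y_t\ne y_t\}$, and $\mathbb E\langle w_t,\hat\ell_t^{\,2}\rangle\le\mathbb E[1/p_t(\hat y_t)]\le|\Lambda_t|$.

Let $h$ be a best hypothesis for the stream, and let $e$ be its expert from Lemma 9(ii). Then $e_t\ne h(x_t)$ in at most $rd(m+1)+|\{t:h(x_t)\notin\Lambda_t\}|$ rounds. Averaging over the coins of the list rule, the regret is at most

$$D+rd(m+1)+\frac{\ln N}\eta+\frac{\eta M}2.$$

The choice $\eta=\sqrt{2\ln N/M}$ completes the proof. ∎
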